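\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{mclt}{Martingale Central Limit Theorem}
\theoremstyle{definition}
\newtheorem*{assone}{Assumption 1}
\newtheorem*{asstwo}{Assumption 2$_p$}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\MD}{\mathbb{M}_D}
\newcommand{\SD}{\mathbb{S}_D}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cond}[2]{\E[#1\mid\F^{#2}]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}

\title[Limit theorems for ergodic quantum processes]{A short proof of the law of large numbers and central limit theorem for ergodic quantum processes}
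\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An ergodic quantum process is built by composing a stationary ergodic sequence of positive maps on a matrix algebra. For eventually strictly positive processes with logarithmic moments, Pathirana and Schenker proved a law of large numbers for the logarithms of the matrix elements and, under a summability or mixing condition, a central limit theorem. We give short proofs of these results under the same hypotheses. The main point is that the ratio of two matrix elements of a composition is controlled by its first few and last few factors. This reduces both theorems to statements about an ergodic sum, with no rate of contraction and no subadditive or multiplicative ergodic theorem.
\end{abstract}

\maketitle

\section{Introduction and main results}

In the absence of memory effects, one time step of an open quantum system acts on density matrices by a completely positive map $\varphi_k$, and $n$ steps act by $\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1$. When the sequence $(\varphi_k)$ is stationary and ergodic one speaks, after Movassagh and Schenker \cite{MS}, of an \emph{ergodic quantum process}. Expectation values at time $n$ are given by the \emph{matrix elements} $\inner{Y}{\Phi^{(n)}(X)}$. Only positivity of the maps will matter here.

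Pathirana and Schenker \cite{PS} studied $\ln\inner{Y}{\Phi^{(n)}(X)}$ for finite dimensional processes that are eventually strictly positive and have logarithmic moments. They proved a law of large numbers, a central limit theorem under a summability hypothesis, and mixing criteria for that hypothesis. Their argument adapts the work of Hennion \cite{H} on non-negative matrices. It expands the logarithm into $n$ terms, compares each with a stationary term, and sums the $n$ errors. To make the errors summable it uses an exponential contraction rate from Kingman's theorem, with further versions for a final fraction of the process and for the reversed process. Cuny, Dedecker and Merlev\`ede \cite{CDM} obtain finer results for independent factors, again through exponential contraction. We know of no other approach that covers the generality of \cite{PS}.

In this paper we prove the three theorems of \cite{PS} without summing errors. Let $K_n$ be the logarithm of the ratio of the largest to the smallest matrix element of $\Phi^{(n)}$, and let $\theta$ be the time shift. Up to the constant $\ln D$, where $D$ is the dimension, the stationary sum \emph{is} the logarithm of one matrix element. So only $K_n$ has to be bounded, and positivity gives in two lines
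\[
K_n\ \le\ K_j+K_j\circ\theta^{n-j}\qquad(1\le j\le n).
\]
For fixed $j$, both terms on the right have a law that does not depend on $n$. Hence $K_n/\sqrt n\to0$ in probability. Two later steps are also shortened: a convexity inequality replaces Abel summation in the martingale approximation, and one linear recursion replaces the stopping times and imported decay estimates in the mixing criteria.

We use no lemma of \cite{PS}, \cite{MS} or \cite{H}. The outside results needed are the pointwise ergodic theorem, the martingale central limit theorem, and, for the mixing criteria, Davydov's covariance inequality. The Perron--Frobenius theorem serves only to define objects that occur in the statements.

Comparing entries of a product through its first and last factors goes back to Furstenberg and Kesten \cite{FK}, for matrices whose entries have uniformly bounded ratios. We apply their idea to blocks, with stationarity in place of the uniform bound. The comparison at the initial end alone is already in \cite[\S4]{PS} and \cite[Lemma 4.3]{CDM}. Other borrowed ideas are credited where they are used.

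The remaining sections are arranged as follows:
\begin{enumerate}
\item \S\ref{sec:statements} fixes notation and states the three theorems.
\item \S\ref{sec:background} proves the comparison above and constructs the stationary sum.
\item \S\ref{sec:lln} contains the proof of Theorem \ref{lln}, the law of large numbers.
\item \S\ref{sec:clt} contains the proof of Theorem \ref{clt}, the central limit theorem.
\item \S\ref{sec:mixing} contains the proof of Theorem \ref{mix}, the mixing criteria.
\end{enumerate}

\section{Formal statement of the main results}\label{sec:statements}

\subsection{Positive linear maps}
We give the space $\MD$ of complex $D\times D$ matrices the trace norm $\norm{\cdot}$ and the inner product $\inner AB=\tr A^*B$. A linear map $\phi$ on $\MD$ has the induced norm $\norm\phi$ and an adjoint $\phi^*$. We write $A\ge0$ and $A>0$ for positive semi-definite and positive definite matrices. A \emph{state} is an element of the compact set $\SD=\{X\ge0:\tr X=1\}$. Note that $\norm A=\inner{\I}{A}$ for $A\ge0$.

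The map $\phi$ is \emph{positive} if $\inner{Y}{\phi(X)}\ge0$ for all states $X,Y$, and \emph{strictly positive} if all these numbers are positive. We set
\[
v(\phi)=\min_{X\in\SD}\norm{\phi(X)},\qquad \phi\cdot X=\frac{\phi(X)}{\tr\phi(X)}.
\]

\begin{definition}
A positive map $\phi$ is \emph{allowable} if $\phi(\I)>0$ and $\phi^*(\I)>0$. Equivalently, neither $\phi^*$ nor $\phi$ annihilates a state.
\end{definition}

In \cite{PS} such maps are called non-transient and non-destructive. They preserve positive definiteness, so they are closed under composition as well as adjoints. Each of them acts continuously on $\SD$ by $X\mapsto\phi\cdot X$.

The Perron--Frobenius theorem \cite{EH} says that if $\phi$ is strictly positive, then $\phi^*$ has exactly one eigenmatrix in $\SD$, and its eigenvalue is the spectral radius of $\phi$.

\subsection{The limiting eigenmatrix of an ergodic quantum process}
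Let $\theta$ be an ergodic measure preserving map of a probability space $(\Omega,\F,\PP)$, and let $\varphi_0$ be a random positive map on $\MD$. Put $\varphi_k(\omega)=\varphi_0(\theta^k\omega)$ and
\[
\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1,\qquad
\F_n=\sigma(\varphi_k:k\le n),\qquad \F^n=\sigma(\varphi_k:k\ge n).
\]
When $\theta$ is invertible, all stationary sequences are extended to indices in $\mathbb Z$.

\begin{assone}
Almost surely,
\[
\tau:=\inf\{n\ge1:\Phi^{(k)}\text{ is strictly positive for all }k\ge n\}<\infty.
\]
\end{assone}

Let $\Lambda_n$ be the spectral radius of $\Phi^{(n)}$. For $n\ge\tau$, let $L_n$ be the state with $\Phi^{(n)*}(L_n)=\Lambda_nL_n$. The next lemma is due to Movassagh and Schenker \cite{MS}. We prove it in \S\ref{sec:ergodic}.

\begin{lemma}\label{Z}
Under Assumption 1, almost surely every $\varphi_k$ is allowable and $L_n$ converges to a state $Z_1>0$. The states $Z_k:=Z_1\circ\theta^{k-1}$ are $\F^k$-measurable and satisfy $\varphi_k^*\cdot Z_{k+1}=Z_k$ almost surely.
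\end{lemma}

\subsection{Law of Large Numbers}
The moment hypothesis depends on an exponent $p\ge1$.

\begin{asstwo}
Both $\ln\norm{\varphi_0^*}$ and $\ln v(\varphi_0^*)$ belong to $L^p$.
\end{asstwo}

Under Assumptions 1 and 2$_p$ we define
\[
l=\E\ln\norm{\varphi_0^*(Z_1)},\qquad \xi_k=\ln\norm{\varphi_k^*(Z_{k+1})}-l.
\]
Then $\xi_k=\xi_0\circ\theta^k$ is centered and $\F^k$-measurable. It lies in $L^p$ because $v(\varphi_0^*)\le\norm{\varphi_0^*(Z_1)}\le\norm{\varphi_0^*}$.

\begin{theorem}[Law of Large Numbers; {\cite[Theorem 1]{PS}}]\label{lln}
Under Assumptions 1 and 2$_1$, almost surely
\[
\sup_{X,Y\in\SD}\Big|\frac1n\ln\inner{Y}{\Phi^{(n)}(X)}-l\Big|\to0,\qquad
\frac1n\ln\norm{\Phi^{(n)}}\to l,\qquad \frac1n\ln\Lambda_n\to l.
\]
\end{theorem}

\subsection{Central Limit Theorem}

\begin{theorem}[Central Limit Theorem; {\cite[Theorem 2]{PS}}]\label{clt}
Let $\theta$ be invertible, let Assumptions 1 and 2$_p$ hold with $p\ge2$, and let $1/p+1/q=1$. Assume that
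\begin{equation}\label{summable}
\sum_{n\ge1}\norm{\cond{\xi_0}{n}}_q<\infty.
\end{equation}
Then
\begin{equation}\label{sigma}
\sigma^2:=\E\bigg[\Big(\sum_{k\ge0}\big(\cond{\xi_{-k}}{0}-\cond{\xi_{-k}}{1}\big)\Big)^2\bigg]
\end{equation}
is finite, and for all sequences of states $(X_n)$ and $(Y_n)$,
\[
\frac1{\sqrt n}\Big(\ln\inner{Y_n}{\Phi^{(n)}(X_n)}-nl\Big)\ \xrightarrow{\ d\ }\ N(0,\sigma^2).
\]
\end{theorem}

\begin{remark}
Here $N(0,0)$ is the point mass at $0$. The logarithm can be $-\infty$ only on the event $\{\tau>n\}$, whose probability tends to $0$. The proof allows $X_n$ and $Y_n$ to be arbitrary random states, and it gives the same limit for $\ln\Lambda_n$ and $\ln\norm{\Phi^{(n)}}$.
\end{remark}

Hypothesis \eqref{summable} can be checked by means of the mixing coefficients
\begin{align*}
\alpha_n&=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ k\ge0,\ A\in\F_k,\ B\in\F^{k+n}\big\},\\
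\rho_n&=\sup\big\{|\operatorname{Corr}(f,g)|:\ k\ge0,\ f\in L^2(\F_k),\ g\in L^2(\F^{k+n})\text{ non-constant}\big\}.
\end{align*}

\begin{theorem}[{\cite[Theorem 3]{PS}}]\label{mix}
Let Assumptions 1 and 2$_p$ hold, and let $1/p+1/q=1$. Then \eqref{summable} holds if either $p>2$ and $\sum_n\alpha_n^{(p-2)/p}<\infty$, or $p=2$ and $\sum_n\rho_n<\infty$.
\end{theorem}

\section{Preliminary results: matrix elements, contraction, and ergodic arguments}\label{sec:background}

\subsection{Comparison of matrix elements}
For an allowable map $\phi$, define
\[
K(\phi)=\ln\frac{\max_{X,Y\in\SD}\inner{Y}{\phi(X)}}{\min_{X,Y\in\SD}\inner{Y}{\phi(X)}}\in[0,\infty],
\qquad
W(\phi)=\ln\frac{\norm{\phi^*}}{v(\phi^*)}\in[0,\infty).
\]
Thus $K(\phi)$ is finite exactly when $\phi$ is strictly positive.

\begin{lemma}\label{ends}
For allowable maps the following hold.
\begin{enumerate}
\item If $\phi=\psi_1\circ\phi_1=\phi_2\circ\psi_2$, then $K(\phi)\le K(\phi_1)+K(\phi_2)$.
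\item $K(\psi\circ\phi)\le K(\phi)+W(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the right hand sides are finite. Let $X,X',Y,Y'$ be states. Since $\psi_1^*(Y)$ and $\psi_2(X')$ are positive multiples of states,
\begin{align*}
\inner{Y}{\phi(X)}&=\inner{\psi_1^*(Y)}{\phi_1(X)}\le e^{K(\phi_1)}\inner{Y}{\phi(X')},\\
\inner{Y}{\phi(X')}&=\inner{Y}{\phi_2(\psi_2(X'))}\le e^{K(\phi_2)}\inner{Y'}{\phi(X')}.
\end{align*}
This proves (1). Part (2) follows from $\inner{Y}{\psi(\phi(X))}=\norm{\psi^*(Y)}\,\inner{\psi^*\cdot Y}{\phi(X)}$.
\end{proof}

\subsection{Contraction}
This subsection is used only for Lemma \ref{Z} and Theorem \ref{mix}. Write $\osc f=\sup f-\inf f$. Hilbert's projective distance between $A>0$ and $B>0$ is
\[
h(A,B)=\osc_{Y\in\SD}\,\ln\frac{\inner YA}{\inner YB}.
\]
We need only this formula, and no metric property of $h$. For allowable $\phi$, let $c(\phi)$ be the least $c\ge0$ such that $h(\phi(A),\phi(B))\le c\,h(A,B)$ for all $A,B>0$. By definition $c(\psi\circ\phi)\le c(\psi)c(\phi)$. Also $c$ is a supremum of continuous functions of $\phi$, so it is measurable.

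The following is a weak form of G.~Birkhoff's contraction theorem \cite{B}. Its proof is Doeblin's minorization argument, integrated along a segment.

\begin{lemma}\label{contraction}
For allowable $\phi$ we have $c(\phi)\le1-e^{-K(\phi)}\le 1$.
\end{lemma}

\begin{proof}
Let $d=h(A,B)$. If $d=0$, then $A$ is a multiple of $B$ and $h(\phi(A),\phi(B))=0$. Otherwise rescale $A$ so that $B\le A\le e^dB$. The matrices $U=(A-B)/(e^d-1)$ and $V=B-U$ are positive semi-definite, with $B=U+V$ and $A=e^dU+V$. Hence
\[
\ln\frac{\inner{Y}{\phi(A)}}{\inner{Y}{\phi(B)}}=\int_0^dw_Y(t)\,dt,
\qquad w_Y(t)=\frac{\inner{Y}{\phi(e^tU)}}{\inner{Y}{\phi(e^tU+V)}}.
\]
Put $\delta=e^{-K(\phi)}$ and $s(t)=\tr(e^tU)/\tr(e^tU+V)$. The definition of $K$ gives $w_Y\ge\delta s$ and $1-w_Y\ge\delta(1-s)$. So $w_Y(t)$ lies in an interval of length $1-\delta$ that does not depend on $Y$, and the integral has oscillation at most $(1-\delta)d$.
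\end{proof}

\subsection{Ergodic arguments}\label{sec:ergodic}
Assumption 1 is in force from now on. If $\Phi^{(n)}$ is strictly positive, then neither $\varphi_1$ nor $\varphi_n^*$ annihilates a state. By stationarity, each of the events $\{\varphi_0^*(\I)>0\}$ and $\{\varphi_0(\I)>0\}$ has probability at least $\PP(\tau\le n)$, which tends to $1$. So almost surely all $\varphi_k$ are allowable, and we may put
\[
K_n=K(\Phi^{(n)}),\qquad c_n=c(\Phi^{(n)}),\qquad W_k=W(\varphi_k).
\]

Since $K_\tau<\infty$, we can fix $m\in\mathbb N$ and $T<\infty$ with $\PP(K_m\le T)>0$. Call a time $n\ge m$ \emph{good} if $K(\varphi_n\circ\cdots\circ\varphi_{n-m+1})\le T$. By the ergodic theorem, the good times almost surely have density $\PP(K_m\le T)>0$. In particular there are infinitely many disjoint blocks on which $c\le1-e^{-T}$, and therefore
\begin{equation}\label{czero}
c_n\downarrow0\quad\text{almost surely.}
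\end{equation}

\begin{proof}[Proof of Lemma \ref{Z}]
The sets $C_n=\Phi^{(n)*}\cdot\SD$ are non-empty, compact and decreasing. For $A>0$ we have $\inner{\Phi^{(n)*}\cdot Y}{A}=\inner{Y}{\Phi^{(n)}(A)}/\inner{Y}{\Phi^{(n)}(\I)}$, so
\begin{equation}\label{osc}
\osc_{Z\in C_n}\,\ln\inner ZA=h\big(\Phi^{(n)}(A),\Phi^{(n)}(\I)\big)\le c_n\,h(A,\I).
\end{equation}
By \eqref{czero}, any two points of $\bigcap_nC_n$ have the same inner product with every $A>0$. Thus the intersection is a single state $Z_1$, and $Z_1>0$ because $Z_1\in C_\tau$. By compactness, every sequence whose $n$th term lies in $C_n$ converges to $Z_1$. This applies to $L_n=\Phi^{(n)*}\cdot L_n$ and to $\Phi^{(n)*}\cdot(\I/D)$. Shifting the latter gives
\[
Z_k=\lim_{n\to\infty}(\varphi_k^*\circ\cdots\circ\varphi_n^*)\cdot(\I/D),
\]
which shows that $Z_k$ is $\F^k$-measurable and that $\varphi_k^*\cdot Z_{k+1}=Z_k$.
\end{proof}

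We can now compare all the quantities of interest with the ergodic sum
\[
S_n=\sum_{k=1}^n\ln\norm{\varphi_k^*(Z_{k+1})}.
\]

\begin{lemma}\label{compare}
Almost surely, for all $n\ge\tau$ and all states $X,Y$, each of $\ln\inner{Y}{\Phi^{(n)}(X)}$, $\ln\Lambda_n$ and $\ln\norm{\Phi^{(n)}}$ differs from $S_n$ by at most $K_n+\ln(2D)$.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the minimum and maximum of $\inner{Y}{\Phi^{(n)}(X)}$ over states, so that $b/a=e^{K_n}$. Iterating $\varphi_k^*\cdot Z_{k+1}=Z_k$ gives $\Phi^{(n)*}(Z_{n+1})=e^{S_n}Z_1$. Taking traces here and in the equation for $L_n$, we get
\[
e^{S_n}=\inner{Z_{n+1}}{\Phi^{(n)}(\I)},\qquad \Lambda_n=\inner{L_n}{\Phi^{(n)}(\I)}.
\]
Both lie in $[Da,Db]$, and so does $\norm{\Phi^{(n)}(X)}=\inner{\I}{\Phi^{(n)}(X)}$ for every state $X$. Splitting the real and imaginary parts of a matrix $A$ into positive and negative parts writes $A$ as a combination of four states, with coefficients of total modulus at most $2\norm A$. So $Da\le\norm{\Phi^{(n)}}\le2Db$. All four quantities being compared are therefore logarithms of numbers in $[a,2Db]$.
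\end{proof}

\section{Proof of the Law of Large Numbers}\label{sec:lln}

The ergodic theorem gives $S_n/n\to l$ almost surely. By Lemma \ref{compare}, Theorem \ref{lln} is then a consequence of the next lemma.

\begin{lemma}
Under Assumptions 1 and 2$_1$, $K_n/n\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $n'$ be the last good time not exceeding $n$. The good times have a positive density, and $[1,n]$ and $[1,n']$ contain equally many of them, so $n'/n\to1$. Once $n'\ge\tau$, parts (2) and (1) of Lemma \ref{ends} give
\[
K_n\ \le\ K_{n'}+\sum_{k=n'+1}^nW_k\ \le\ K_\tau+T+\sum_{k=1}^nW_k-\sum_{k=1}^{n'}W_k.
\]
Since $W_0\in L^1$, each of the last two sums equals $n\,\E W_0+o(n)$ by the ergodic theorem.
\end{proof}

\section{Proof of the Central Limit Theorem}\label{sec:clt}

We have $S_n-nl=\sum_{k=1}^n\xi_k$. In view of Lemma \ref{compare}, Theorem \ref{clt} follows from the two lemmas of this section. The first needs neither moments nor invertibility.

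\begin{lemma}\label{tight}
Under Assumption 1, $K_n/\sqrt n\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $j$ and $\varepsilon>0$. Lemma \ref{ends}(1), applied to the first $j$ and last $j$ factors, gives $K_n\le K_j+K_j\circ\theta^{n-j}$ for $n\ge j$. Hence
\[
\PP(K_n>\varepsilon\sqrt n)\ \le\ 2\,\PP(K_j>\varepsilon\sqrt n/2)\ \xrightarrow[n\to\infty]{}\ 2\,\PP(K_j=\infty)\ \le\ 2\,\PP(\tau>j).
\]
Now let $j\to\infty$.
\end{proof}

For the ergodic sum we use Gordin's martingale approximation \cite{G}, as do \cite{H} and \cite{PS}, together with the theorem of Billingsley \cite{Bi} and Ibragimov \cite{I}.

\begin{mclt}
If $(d_k)_{k\ge1}$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{k=1}^nd_k$ converges in distribution to $N(0,\E d_1^2)$.
\end{mclt}

\begin{lemma}\label{gordin}
Under the hypotheses of Theorem \ref{clt}, $\sigma^2<\infty$ and $n^{-1/2}\sum_{k=1}^n\xi_k$ converges in distribution to $N(0,\sigma^2)$.
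\end{lemma}

\begin{proof}
By \eqref{summable} and stationarity, the series $g_0=\sum_{k\ge1}\cond{\xi_{-k}}{0}$ converges in $L^q$. Put $g_k=g_0\circ\theta^k$ and $\zeta_k=\xi_k+g_k-g_{k+1}$. Then
\[
\xi_0+g_0=\sum_{k\ge0}\cond{\xi_{-k}}{0},\qquad g_1=\sum_{k\ge0}\cond{\xi_{-k}}{1}.
\]
So $\zeta_0$ is the series in \eqref{sigma}. It is integrable and $\F^0$-measurable, and $\cond{\zeta_0}{1}=0$.

To see that $\zeta_0\in L^2$, we use Huber's truncated square \cite{Hu}: $F_M(x)=x^2$ for $|x|\le M$, and $F_M(x)=2M|x|-M^2$ otherwise. It is convex and $C^1$, with $|F_M'(x)|=2\min(|x|,M)$. The variable
\[
B_M=F_M(g_1+\zeta_0)-F_M(g_1)-F_M'(g_1)\,\zeta_0
\]
is non-negative and tends to $\zeta_0^2$ as $M\to\infty$. Its three terms are integrable, and the last has mean zero because $F'_M(g_1)$ is bounded and $\F^1$-measurable. Moreover $g_1+\zeta_0=g_0+\xi_0$, and $g_1$ has the law of $g_0$. Therefore
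\[
\E B_M=\E\big[F_M(g_0+\xi_0)-F_M(g_0)\big]\le\E\big[\xi_0^2+2|\xi_0g_0|\big]\le\norm{\xi_0}_2^2+2\norm{\xi_0}_p\norm{g_0}_q.
\]
Fatou's lemma gives $\sigma^2=\E\zeta_0^2<\infty$.

Thus $(\zeta_{-k})_{k\ge1}$ is a stationary ergodic sequence of square integrable martingale differences for the increasing filtration $(\F^{-k})_{k\ge0}$. In the identity
\[
\frac1{\sqrt n}\sum_{k=1}^n\xi_k=\Big(\frac1{\sqrt n}\sum_{k=1}^n\zeta_{-k}\Big)\circ\theta^{n+1}+\frac{g_{n+1}-g_1}{\sqrt n},
\]
the first term on the right converges in distribution to $N(0,\sigma^2)$, and the second tends to $0$ in $L^1$.
\end{proof}

\section{Mixing Conditions}\label{sec:mixing}

Assume the hypotheses of Theorem \ref{mix}. Put $\beta_n=8\alpha_n^{(p-2)/p}$ if $p>2$ and $\beta_n=\rho_n$ if $p=2$. In both cases $\sum_n\beta_n<\infty$, and
\begin{equation}\label{cov}
\big|\E[fg]-\E f\,\E g\big|\le\beta_n\norm f_p\norm g_p
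\qquad\text{for real } f\in L^p(\F_n),\ g\in L^p(\F^{2n}).
\end{equation}
For $p=2$ this follows from the definition of $\rho_n$. For $p>2$ it is Davydov's inequality; see \cite[\S1.2, Theorem 3]{D}.

Let $U_n=W_0c_n$ and $u_n=\E U_n$. The variable $U_n$ is $\F_n$-measurable, decreases with $n$, and is at most $W_0\in L^p$. We estimate it by splitting the composition across a gap, in the spirit of \cite{CNP} and \cite[\S6]{H}. Because we sum the resulting inequality directly, no decay rate is required.

\begin{lemma}\label{usum}
$\sum_nu_n<\infty$.
\end{lemma}

\begin{proof}
Discarding the middle third of $\Phi^{(3n)}$ gives $U_{3n}\le U_n\,(c_n\circ\theta^{2n})$. The second factor is $\F^{2n}$-measurable and lies in $[0,1]$, so \eqref{cov} yields
\[
u_{3n}\le u_n\,\E c_n+\beta_n\norm{W_0}_p.
\]
By \eqref{czero} there is $n_0$ with $\E c_n\le1/6$ for $n\ge n_0$. As $u_n$ is non-increasing, for every $N\ge n_0$,
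\[
\sum_{n=n_0}^Nu_n\ \le\ 2n_0u_1+3\sum_{n=n_0}^Nu_{3n}\ \le\ 2n_0u_1+\frac12\sum_{n=n_0}^Nu_n+3\norm{W_0}_p\sum_{n\ge1}\beta_n.
\]
Moving the middle term to the left bounds the partial sums uniformly in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mix}]
Let $A=\varphi_0(\I)$. Then $\inner ZA=\norm{\varphi_0^*(Z)}$ for every state $Z$. In particular $\xi_0=\ln\inner{Z_1}{A}-l$ and $h(A,\I)\le W_0$. Define the $\F_n$-measurable variable
\[
\eta_n=\ln\inner{\Phi^{(n)*}\cdot(\I/D)}{A}-l.
\]
Both $Z_1$ and $\Phi^{(n)*}\cdot(\I/D)$ lie in $C_n$, so \eqref{osc} gives $|\xi_0-\eta_n|\le U_n$. (For non-negative matrices, a bound of this form is \cite[Lemma 2.2(iv)]{CDM}.) It follows that $|\E\eta_n|\le u_n$ and $\norm{\eta_n}_p\le\norm{\xi_0}_p+\norm{W_0}_p$.

Let $g\in L^p(\F^{2n})$ with $\norm g_p\le1$. Two applications of \eqref{cov} give
\[
|\E[\xi_0g]|\ \le\ |\E[\eta_ng]|+\E\big[U_n|g|\big]\ \le\ 2u_n+\beta_n\big(\norm{\xi_0}_p+2\norm{W_0}_p\big).
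\]
By duality, the right hand side bounds $\norm{\cond{\xi_0}{2n}}_q$, and it is summable by Lemma \ref{usum}. Since $\norm{\cond{\xi_0}{n}}_q$ is finite and non-increasing in $n$, this proves \eqref{summable}.
\end{proof}

\end{document}
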